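\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Lazy Gumbel Sampling Theorem\\ for Log-linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lazy Gumbel algorithm of Mussmann, Levy and Ermon draws an exact sample from a log-linear model on $n$ states. Given $k$ states whose scores are the largest up to an error $c$, it examines at most $ne^c/k$ further states on average. Earlier proofs of this bound calculate with the distribution of a random cutoff. We observe that a state is examined precisely when it wins a Gumbel max contest among $k+1$ scores. The identity that makes the algorithm correct therefore also gives its expected cost, exactly and in one step. We add short proofs of the accompanying guarantees for estimation and retrieval.
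\end{abstract}

\section{INTRODUCTION}

Sampling from a log-linear model by enumeration takes one score evaluation per state, which is expensive for a large vocabulary or image collection. \citet{mussmann2017fast}, abbreviated MLE below, showed that about $\sqrt n$ evaluations suffice once a search index has supplied the $\sqrt n$ most likely of the $n$ states. Their algorithm has since been applied to attention \citep{haris2024knn} and to private data release \citep{haris2026mwem}.

The main theorem of MLE has two parts (their Theorems 3.1 and 3.2). The output is an exact sample, and the number $m$ of states examined outside the retrieved set satisfies $\E[m]\le ne^c/k$. Here $k$ is the size of that set and $c$ is the retrieval error. The first part is immediate from the Gumbel max trick, so the work lies in the second. MLE condition on the largest perturbed score retrieved, linearize a Gumbel tail probability, identify the law of a maximum of Gumbels, and finish with a stochastic comparison to an exponential variable. The simplest later proof we know, due to \citet{haris2024knn}, treats $c=0$ and uses the moment generating function of the Gumbel distribution instead of the exponential comparison.

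In this work we fix one unretrieved state and ask for the probability that it is examined. A second use of the Gumbel max trick answers this question, and none of the steps above is needed. The paper contains the following.

\begin{itemize}
\item We prove the main theorem for the same algorithm and every $c\ge0$, with an exact formula for $\E[m]$. The complete proof consists of Proposition~\ref{prop:gumbel} and Section~\ref{sec:sampling} through Theorem~\ref{thm:runtime}.
\item We derive the partition function and expectation guarantees from a single application of Bernstein's inequality. This corrects the sample size in the first and removes a hypothesis from the second.
\item We prove the retrieval guarantee with an index that needs no sequence of similarity thresholds.
\end{itemize}

The theorems in Section~\ref{sec:method} are numbered like their counterparts in MLE. No result of that paper is assumed.

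\section{BACKGROUND}

\subsection{LOG-LINEAR MODELS}

The states $i\in[n]=\{1,\dots,n\}$ have fixed feature vectors $\phi_i\in\mathbb{R}^d$. A query $\theta\in\mathbb{R}^d$ determines scores $y_i=\theta\cdot\phi_i$ and probabilities
\begin{equation}
p_i=\frac{e^{y_i}}{Z},\qquad Z=\sum_{i=1}^n e^{y_i}.
\end{equation}
Only Theorem~\ref{thm:top} uses the inner product structure. Elsewhere the scores are arbitrary real numbers.

\subsection{GUMBEL VARIABLE}

A Gumbel variable $G$ has $\Pr[G\le x]=\exp(-e^{-x})$. The following fact, the Gumbel max trick, is classical; see for example \citet{maddison2014}. We include the usual proof.

\begin{proposition}\label{prop:gumbel}
Let $z_1,\dots,z_N$ be real numbers and $G_1,\dots,G_N$ independent Gumbel variables. The maximizer of $z_i+G_i$ is almost surely unique, and it equals $j$ with probability $e^{z_j}/\sum_i e^{z_i}$.
\end{proposition}
\begin{proof}
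Since $\Pr[e^{-z_i-G_i}\ge t]=\exp(-te^{z_i})$ for $t>0$, the variables $e^{-z_i-G_i}$ are independent exponentials with rates $e^{z_i}$. Ties have probability zero, and the $j$th variable is smallest with probability $\int_0^\infty e^{z_j}\exp(-t\sum_i e^{z_i})\,dt=e^{z_j}/\sum_i e^{z_i}$.
\end{proof}

\subsection{MAXIMUM INNER PRODUCT SEARCH}

A Maximum Inner Product Search (MIPS) index is built once from the features and then reports high-scoring states for each query. Its answers may be imperfect in the following sense.

\begin{definition}[Approximate Top $k$]
Let $c\ge0$. A set $S\subseteq[n]$ of size $k$ is an approximate top $k$ with error $c$ if $y_j\le S_{\min}+c$ for all $j\notin S$, where $S_{\min}=\min_{i\in S}y_i$.
\end{definition}

MLE use a strict inequality. We allow equality so that $c=0$ covers an exact top $k$ with ties.

\section{METHOD}\label{sec:method}

Throughout, $1\le k<n$, $\epsilon>0$, $0<\delta<1$, and $S$ is an approximate top $k$ with error $c$. Put $u=S_{\min}+c$, so that
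\begin{equation}\label{eq:u}
y_j\le u\quad(j\notin S),\qquad\qquad y_i\ge u-c\quad(i\in S).
\end{equation}

\subsection{SAMPLING}\label{sec:sampling}

Algorithm~\ref{alg:lazy} is the sampler of MLE, including their adjustment of the cutoff for $c>0$.

\begin{algorithm}[ht]
\caption{Lazy Gumbel Sampling (MLE)}\label{alg:lazy}
\begin{algorithmic}
\STATE {\bfseries Input:} access to the scores $y_i$, the set $S$, the error $c$
\STATE Draw independent Gumbels $G_i$ for $i\in S$
\STATE Let $M=\max_{i\in S}(y_i+G_i)$ and $B=M-u$
\STATE Draw $m\sim\mathrm{Binomial}\bigl(n-k,\,1-\exp(-e^{-B})\bigr)$
\STATE Draw a uniformly random $m$-element subset $T$ of $[n]\setminus S$
\STATE For $j\in T$, draw independent Gumbels $G_j$ conditioned on $G_j>B$
\STATE {\bfseries return} $\hat x=\argmax_{i\in S\cup T}(y_i+G_i)$
\end{algorithmic}
\end{algorithm}

For the analysis, draw all $n$ Gumbels in advance and let $T=\{j\notin S:G_j>B\}$. Given the Gumbels in $S$, the cutoff $B$ is a constant and the other Gumbels are still i.i.d. Hence $|T|$ is binomial, $T$ is uniform given its size, and the Gumbels in $T$ are independent and conditioned to exceed $B$, just as in the algorithm. In this description, for $j\notin S$,
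\begin{equation}\label{eq:contest}
j\in T\quad\Longleftrightarrow\quad u+G_j>\max_{i\in S}\,(y_i+G_i).
\end{equation}

\begin{theorem}\label{thm:exact}
Algorithm~\ref{alg:lazy} returns each state $i$ with probability $p_i$.
\end{theorem}
\begin{proof}
If $j\notin S\cup T$, then $y_j+G_j\le u+G_j\le M$. So $\hat x$ maximizes $y_i+G_i$ over all of $[n]$, and Proposition~\ref{prop:gumbel} applies.
\end{proof}

\subsubsection{Runtime}

\begin{theorem}\label{thm:runtime}
In Algorithm~\ref{alg:lazy},
\begin{equation}\label{eq:cost}
\E[m]=\frac{(n-k)\,e^u}{e^u+\sum_{i\in S}e^{y_i}}\le\frac{(n-k)\,e^c}{k+e^c}<\frac{ne^c}{k}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $j\notin S$. By \eqref{eq:contest}, $j\in T$ exactly when $u$ is the largest, after perturbation, of the $k+1$ scores $u$ and $(y_i)_{i\in S}$. By Proposition~\ref{prop:gumbel}, this has probability $e^u/(e^u+\sum_{i\in S}e^{y_i})$. Sum over the $n-k$ choices of $j$ and use $y_i\ge u-c$.
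\end{proof}

This proves the main theorem. With unit cost for a score evaluation or a random draw, as in MLE, the expected time after retrieval is $O(k+ne^c/k)$. The first inequality in \eqref{eq:cost} is an equality when the scores in $S$ coincide.

When $c=0$, the bound needs only symmetry. By \eqref{eq:contest}, $j\in T$ forces $G_j$ to be the largest of $k+1$ i.i.d.\ variables, so $\E[m]\le(n-k)/(k+1)$. Likewise, for an integer $1\le t\le n$, the event $m\ge t$ forces the $t$ largest of $G_1,\dots,G_n$ to lie outside $S$, so
\begin{equation}
\Pr[m\ge t]\le\binom{n-k}{t}\Big/\binom nt\le\Bigl(1-\frac kn\Bigr)^t .
\end{equation}
These two bounds on $m$ hold for any continuous i.i.d.\ noise.

\subsubsection{Fixed $B$}

The second sampler of MLE takes a parameter $0<l<n$ and runs Algorithm~\ref{alg:lazy} with the constant cutoff $B=-\ln(-\ln(1-l/n))$. Then $m\sim\mathrm{Binomial}(n-k,l/n)$. We again draw all Gumbels in advance.

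\begin{theorem}\label{thm:fixed}
If $kl\ge ne^c\ln(1/\delta)$, then with probability at least $1-\delta$ the fixed-cutoff sampler returns the exact sample $\argmax_{i\in[n]}(y_i+G_i)$.
\end{theorem}
\begin{proof}
If some $i\in S$ has $G_i>B+c$, then $y_i+G_i>u+B\ge y_j+G_j$ for all $j\notin S\cup T$, and the sampler succeeds. The probability that there is no such $i$ is $\exp(-ke^{-B-c})=(1-l/n)^{ke^{-c}}\le\exp(-kle^{-c}/n)\le\delta$.
\end{proof}

\subsection{PARTITION FUNCTION ESTIMATION}

Draw $J_1,\dots,J_l$ independently and uniformly from $[n]\setminus S$. MLE estimate $Z$ by
\begin{equation}
\hat Z=\sum_{i\in S}e^{y_i}+\frac{n-k}{l}\sum_{r=1}^l e^{y_{J_r}}.
\end{equation}

\begin{theorem}\label{thm:partition}
The estimate $\hat Z$ is unbiased, and $|\hat Z-Z|\le\epsilon Z$ with probability at least $1-\delta$ provided that
\begin{equation}\label{eq:partition}
kl\ge\frac{(1+\epsilon/3)^2}{2\epsilon^2}\,ne^c\ln(2/\delta).
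\end{equation}
\end{theorem}

See Appendix~\ref{app:partition} for the proof. MLE print the condition $kl\ge\frac23\epsilon^{-2}ne^c\ln(1/\delta)$. This implies \eqref{eq:partition} when, for instance, $\epsilon\le1/10$ and $\delta\le1/20$, but it is not sufficient for all parameters. Take $n=3$, $k=l=1$, $c=0$ and weights $e^{y_i}=4,3,1$. Then $Z=8$ and $\hat Z\in\{6,10\}$, so the relative error is always $1/4$, although the printed condition holds with $\epsilon=1/5$ and $\delta=e^{-1/50}$. The tail bound at the end of their proof corresponds to $kl\ge\frac32\epsilon^{-2}ne^c\ln(2/\delta)$, and \eqref{eq:partition} asks for less than this whenever $\epsilon\le2$.

\subsection{EXPECTED VALUE ESTIMATION}

Let $|f_i|\le C$ with $C>0$, and let $F=\sum_ip_if_i$. From the same draws, MLE form
\begin{equation}
\hat F=\frac1{\hat Z}\Bigl(\sum_{i\in S}e^{y_i}f_i+\frac{n-k}{l}\sum_{r=1}^l e^{y_{J_r}}f_{J_r}\Bigr).
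\end{equation}

\begin{theorem}\label{thm:expectation}
If $kl\ge\frac83\epsilon^{-2}ne^c\ln(2/\delta)$, then $|\hat F-F|\le\epsilon C$ with probability at least $1-\delta$.
\end{theorem}

See Appendix~\ref{app:expectation} for the proof. MLE assume in addition that $k^2l\ge8\epsilon^{-2}n^2e^{2c}\ln(4/\delta)$, which forces $k+l=\Omega(n^{2/3})$. Without that assumption, $k=l=O(\sqrt n)$ suffices for fixed $\epsilon$, $\delta$ and $c$.

\subsection{APPROXIMATE TOP ELEMENTS}

It remains to find $S$. As in MLE's proof, we assume $\|\theta\|\le M_1$ and $\|\phi_i\|\le M_2$ for positive constants $M_1,M_2$, and we count an inner product as one operation.

\begin{theorem}\label{thm:top}
Fix $c>0$ and $0<a\le1$. There are a constant $\rho\in[3/4,1)$ and a randomized index with the following property. For each fixed $\theta$ and $k$, with probability at least $1-\delta$ it returns a set $S$ of size $k$ with $\max_{j\notin S}y_j<S_{\min}+c$. A query takes $O(R(k+n^\rho))$ operations and preprocessing takes $O(Rn^{1+a}\log n)$, where $R=O(\log(n/\delta)/\log n)$.
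\end{theorem}

See Appendix~\ref{app:top} for the proof. For $\delta\ge n^{-O(1)}$ the query time is $O(k+n^\rho)$, which is sublinear whenever $k$ is. This gives MLE's Theorem 3.6. We have not optimized $\rho$, and for superpolynomially small $\delta$ our term $Rk$ exceeds the term $k$ in the running time that they report.

With $k=\lceil\sqrt n\,\rceil$ and $\delta\ge n^{-O(1)}$, Theorems~\ref{thm:exact}, \ref{thm:runtime} and~\ref{thm:top} give a sampler with expected query time $O(n^\rho)$. Its output is exact conditional on the success of the index. The time bound holds even when the index fails, because Theorem~\ref{thm:runtime} uses only the second inequality in \eqref{eq:u}.

\section{RELATED WORK}

The closest earlier proofs are those of MLE and \citet{haris2024knn}. Both need the Gumbel max trick for correctness and then a separate calculation for the cost. Our proof removes the separate calculation: it never uses the law of $M$ or any moment of the cutoff. The samplers and estimators are MLE's, and our proofs of Theorems~\ref{thm:exact} and~\ref{thm:fixed} are condensed versions of theirs. The count $(n-k)/(k+1)$ is a familiar symmetry argument, and is the simplest case of the sampling lemma of \citet{gartner2001}.

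Similar quantities arise for other samplers. Discarding perturbed scores by means of upper bounds goes back at least to A* sampling \citep{maddison2014}, and \citet{ahmed2026} count the expected evaluations of such a rule in language model decoding. Nearest to \eqref{eq:cost} is Lemma~1 of \citet{zhang2026}, on weights $w_i$ with known upper bounds $U_i$. By raising $w_j$ to $U_j$, Zhang shows that an exact sampler that must read its output reads $j$ with probability at least $U_j/(U_j+\sum_{i\ne j}w_i)$. A cached rejection sampler attains this value. Our probability has the same form, with the sum restricted to $S$. Zhang's upper bound concerns a different algorithm and does not give the cost of Algorithm~\ref{alg:lazy}.

The order $\sqrt n/\epsilon$ in Theorem~\ref{thm:expectation} is not new. \citet{zharkov2026} show that it is sufficient and necessary, at constant success probability, with one exact MIPS index on the original vectors. Our proof applies to MLE's own estimator, and it handles the ratio by the standard linearization of \citet{fieller1954}. The index in Theorem~\ref{thm:top} combines three known ideas: the extra coordinate of \citet{neyshabur2015}, the sign sketches of \citet{charikar2002}, and the tabulation of an answer for every possible sketch, as in \citet{kushilevitz2000}.

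\section{CONCLUSION}

The lazy Gumbel theorem follows from two uses of one identity. Applied to all $n$ scores, the Gumbel max trick gives the distribution of the output. Applied to the $k$ retrieved scores and the upper bound $u$, it gives the probability that any other state is examined.

\appendix
\section{APPENDIX}

Nothing in this appendix is needed for Theorems~\ref{thm:exact}--\ref{thm:fixed}. We use two textbook inequalities \citep[Chapter~2]{boucheron2013}.

\emph{Bernstein.} If $X_1,\dots,X_l$ are independent, $X_r\le\beta$ for some $\beta>0$, and $\sum_r\E[X_r^2]\le v$, then for $t>0$,
\[
\Pr\Bigl[\sum_r(X_r-\E[X_r])\ge t\Bigr]\le\exp\Bigl(-\frac{t^2}{2(v+\beta t/3)}\Bigr).
\]

\emph{Hoeffding.} If $\hat\alpha$ is the average of $s$ independent Bernoulli variables with mean $\alpha$, then $\Pr[|\hat\alpha-\alpha|\ge\gamma]\le2e^{-2s\gamma^2}$ for $\gamma>0$.

\subsection{PARTITION FUNCTION ESTIMATE}\label{app:partition}

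Let $\lambda=kle^{-c}/n$. For $g\in\mathbb{R}^n$ write
\[
p(g)=\sum_{i=1}^np_ig_i,\qquad
\hat p(g)=\sum_{i\in S}p_ig_i+\frac{n-k}{l}\sum_{r=1}^lp_{J_r}g_{J_r}.
\]
Each $J_r$ is uniform on the $n-k$ states outside $S$, so $\E[\hat p(g)]=p(g)$.

\begin{lemma}\label{lem:tail}
Let $0<b\le1$ and $-1\le g_i\le b$ for all $i$. For $t>0$,
\[
\Pr[\hat p(g)-p(g)\ge t]\le\exp\Bigl(-\frac{2\lambda t^2}{(1+bt/3)^2}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\sigma=\sum_{i\in S}p_i$. By \eqref{eq:u}, $p_j\le e^c\sigma/k$ for $j\notin S$. Hence the variables $W_r=(n-k)p_{J_r}/l$ satisfy $0\le W_r\le\sigma/\lambda$ and $\sum_r\E[W_r]=1-\sigma$. Apply Bernstein's inequality to $X_r=W_rg_{J_r}$, with $\beta=b\sigma/\lambda$ and $v=\sigma(1-\sigma)/\lambda$, and note that
\[
v+\frac{\beta t}{3}=\frac{\sigma\,(1+bt/3-\sigma)}{\lambda}\le\frac{(1+bt/3)^2}{4\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
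For the all-ones vector, $\hat p(\mathbf 1)=\hat Z/Z$ and $p(\mathbf 1)=1$, so $\hat Z$ is unbiased. Apply Lemma~\ref{lem:tail} to $g=\mathbf 1$ and $g=-\mathbf 1$, with $b=1$ and $t=\epsilon$. Under \eqref{eq:partition}, each tail has probability at most $\delta/2$.
\end{proof}

\subsection{EXPECTATION ESTIMATE}\label{app:expectation}

\begin{proof}[Proof of Theorem~\ref{thm:expectation}]
Rescale so that $C=1$. Since we may replace $f$ by $-f$, it suffices to show $\Pr[\hat F>F+\epsilon]\le\delta/2$. Both $F$ and $\hat F$ are weighted averages of the $f_i$ and so lie in $[-1,1]$. We may therefore assume $F+\epsilon<1$, which implies $\epsilon<2$.

Put $t=\epsilon/2$, $b=1-t$ and $g_i=(f_i-F-\epsilon)/2$. Then $-1\le g_i\le b$ and $p(g)=-t$. Also $\hat p(g)=(\hat Z/Z)(\hat F-F-\epsilon)/2$, so $\hat F>F+\epsilon$ exactly when $\hat p(g)-p(g)>t$. As $bt\le1/4$, Lemma~\ref{lem:tail} bounds the probability of this event by
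\[
\exp\bigl(-\tfrac{72}{169}\lambda\epsilon^2\bigr)\le\exp\bigl(-\tfrac38\lambda\epsilon^2\bigr)\le\delta/2.\qedhere
\]
\end{proof}

\subsection{APPROXIMATE TOP ELEMENTS}\label{app:top}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
If $\theta=0$, any $k$ states will do. Otherwise define unit vectors in $\mathbb{R}^{d+1}$ by
\[
q=\bigl(\theta/\|\theta\|,\,0\bigr),\qquad
v_i=\Bigl(\phi_i/M_2,\,\sqrt{1-\|\phi_i\|^2/M_2^2}\Bigr).
\]
If $\pi\alpha_i\in[0,\pi]$ is the angle between $q$ and $v_i$, then $y_i=\|\theta\|M_2\cos(\pi\alpha_i)$. Set
\[
\gamma=\min\Bigl\{\frac12,\frac{c}{2\pi M_1M_2}\Bigr\},\quad
\eta=n^{-a\gamma^2},\quad
s=\Bigl\lceil\frac{\ln(2/\eta)}{\gamma^2}\Bigr\rceil,\quad
h=\lceil\eta n\rceil,\quad
R=\Bigl\lceil\frac{\ln(n/\delta)}{\ln(1/\eta)}\Bigr\rceil.
\]

\emph{The index.} To build a table, draw $s$ independent standard Gaussian vectors. The sketch of a vector is the string of signs of its inner products with them. For each of the $2^s$ strings, store the list of all states $i$ in increasing order of the Hamming distance between that string and the sketch of $v_i$. Build $R$ independent tables. Given a query, read in each table the first $\min\{n,k+h\}$ entries of the list stored under the sketch of $q$. Compute the scores of the states read, and return the best $k$ distinct states as $S$.

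We have $s=O(\log n)$ and $2^s\le2(2/\eta)^{1/\gamma^2}=O(n^a)$. With linear-time selection, the stated costs follow for $\rho=1-a\gamma^2$.

\emph{Correctness.} Consider one table, and let $\hat\alpha_i$ be the fraction of signs on which $q$ and $v_i$ disagree. The projection of a Gaussian vector onto a plane containing $q$ and $v_i$ has a uniform direction, so each sign disagrees with probability $\alpha_i$. Call $i$ \emph{good} if $|\hat\alpha_i-\alpha_i|<\gamma$, and \emph{bad} otherwise. By Hoeffding's inequality, each state is bad with probability at most $\eta^2/2$. By Markov's inequality, more than $h$ states are bad with probability at most $\eta/2$.

Thus, for a fixed $j$, with probability at least $1-\eta$ the state $j$ is good and at most $h$ states are bad. With probability at least $1-n\eta^R\ge1-\delta$, every $j$ has a table in which both conditions hold. Assume this, and let $j\notin S$.

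If $j$ was read, then $y_j\le S_{\min}$. Otherwise, in the table for $j$, the $k+h$ entries read all precede $j$, and at least $k$ of them are good. Each such $i$ has $\hat\alpha_i\le\hat\alpha_j$, and hence $\alpha_i<\alpha_j+2\gamma$. The cosine is decreasing and $1$-Lipschitz on $[0,\pi]$, so $y_i>y_j-2\pi\gamma M_1M_2\ge y_j-c$. At least $k$ of the states read therefore have scores above $y_j-c$, which gives $S_{\min}>y_j-c$.
\end{proof}

\end{document}
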